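\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oD}{\overline{D}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\erf}{erf}

\begin{document}
\title{\Large\bf A sharp integral test for terminal positivity in a stochastic population model with a spatial-temporal interaction operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
\noindent{\bf Abstract.} In the population model of Gou, Huang, Wang and Zhang, the noise coefficient contains a space-time average of the density. We determine how large a restocking rate must be to make the terminal density nonnegative almost surely. We take a bounded smooth domain, zero boundary values, one Brownian motion, constant coefficients, and a positive kernel and history. For a cost $\Phi$ growing regularly between $v^3$ and $v^3\log v$, such a rate with finite cost exists if and only if
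$$\int^{\infty}\frac{\Phi(v)}{v^4(\log v)^{3/2}}\,dv<\infty .$$
Thus, in every dimension, restocking in $L^3$ suffices and restocking in $L^3(\log L)^{1/2}$ does not. One feedback control serves all costs that pass the test, and we construct it for semilinear equations with Lipschitz coefficients. In the population model we also show that the logarithmic harvesting functional equals $-\infty$ at every square integrable harvesting rate, and that no square integrable restocking rate suffices once downward jumps are added.
\end{minipage}
\end{center}

\section{Introduction}

Controlled stochastic partial differential equations (SPDEs) are widely used to describe populations that move and are harvested in a random environment. The state of such an equation is a density, and the usual utility functions require it to be nonnegative. This paper asks how large a control must be to secure this at the terminal time, when the noise acts through a spatial-temporal interaction operator. We begin with the works from which the question comes.

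{\O}ksendal \cite{O} proved a maximum principle for SPDEs and solved a harvesting problem in which the noise at a point is proportional to the density at that point. {\O}ksendal et al.\ \cite{OSZ} added time delays, and Agram et al.\ \cite{AHO} replaced the local density by its mean over a ball. Gou et al.\ \cite{GHWZ} combined the two effects in one operator. They applied their maximum principles to a population model whose noise coefficient contains a space-time average $\oX$ of the density $X$. Both \cite{AHO} and \cite[Example 5.1]{GHWZ} maximize a functional containing $\log X(T,x)$, so these applications presuppose a control for which $X(T)>0$.

Positivity itself has been studied from several directions. Without a control, invariance of cones was characterized by Tappe \cite{T}, and a later version of \cite{AHO} gives sufficient conditions for positivity. Positivity can be enforced by reflection \cite{NP,DMZ}, but the reflecting force is a measure, in general not a rate. An It\^o integral can be cancelled exactly by an adapted drift that is integrable in time \cite{LYZ}, but in general not by a square integrable one \cite{P}. Steering deterministic heat equations to nonnegative states was studied by Le Balc'h \cite{LB}. Finally, a noise that does not vanish on a Dirichlet boundary limits the regularity of the solution there \cite{F,K}; see \cite{G,Du} for later work on boundary regularity. To our knowledge, none of these results identifies the rates that can make the terminal state of such an SPDE nonnegative.

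To pose this question, let $B$ be a one-dimensional Brownian motion on a filtered probability space $(\Omega,\mathscr F,\mathscr F_t,\Pp)$ with the usual conditions, and consider
\begin{equation}\label{SPDE}
\begin{cases}
dX=\big(A_xX+b(t,x,X,\oX)-u\big)dt+\sigma(t,x,X,\oX)\,dB_t, &(t,x)\in(0,T]\times D;\\
X(t,x)=0,&(t,x)\in(0,T]\times\partial D;\\
X(t,x)=\xi(t,x),&(t,x)\in[-\delta,0]\times\oD.
\end{cases}
\end{equation}
The adapted control $u(t,x)$ may act anywhere in $D$. Its positive part $u^+$ is a harvesting rate and its negative part $u^-$ is a restocking rate.

\begin{prob}\label{problem}
For which increasing functions $\Phi$ is there a control $u\le0$ such that
$$X(T,\cdot)\ge0\ \text{ a.s.}\qquad\text{and}\qquad \E\int_0^T\!\!\int_D\Phi(|u(t,x)|)\,dxdt<\infty\,?$$
\end{prob}

The answer is governed by the integral
\begin{equation}\label{test}
\mathcal I(\Phi)=\int_e^\infty\frac{\Phi(v)}{v^4(\log v)^{3/2}}\,dv .
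\end{equation}
Suppose that $D$ is bounded and smooth, $A_x$ is uniformly elliptic, the data satisfy Assumption \ref{data}, and $\Phi(v)/v^3$ is positive and nondecreasing. We construct one control that solves Problem \ref{problem} for every such $\Phi$ with $\mathcal I(\Phi)<\infty$ (Theorem \ref{suff}). Conversely, let $\mathcal I(\Phi)=\infty$ and let $\Phi(v)/(v^3\log v)$ be eventually nonincreasing. Then, for any square integrable control, a finite restocking cost and $X(T)\ge0$ can occur together only when the noise coefficient vanishes on all of $\partial D$ at time $T$ (Theorem \ref{nec}). In the population model of \cite{GHWZ}, with constant coefficients, positive kernel and history, and no jumps, restocking cannot make it vanish almost surely. There the test is necessary and sufficient (Theorem \ref{main}).

The exponents in \eqref{test} have an informal explanation. The noise arriving at times $T-t\approx4^{-k}$ changes the normal derivative of $X(T)$ by an amount of order one, so this derivative behaves like a random walk in $k$. The control has to stay above the walk without seeing its future, and it can do so with steps of size about $k^{-1/2}$. The $k$th step needs a rate $2^kk^{-1/2}$ on a set of space-time measure $8^{-k}$. Summing the costs leads to \eqref{test}.

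The paper is arranged as follows. Section 2 contains the setting and the estimates near the boundary. Section 3 proves the sufficient condition and then the necessary condition. Section 4 treats the population model, the logarithmic harvesting problem and the effect of jumps.

\section{Preliminaries}

We first fix the notation. The constants $c,C>0$ may change from line to line.

\begin{defn}\mbox{}
\begin{itemize}
\item $H=L^2(D)$, with inner product $\langle\cdot,\cdot\rangle$. Inequalities between elements of $H$ hold almost everywhere.
\item $H_T$ is the space of progressively measurable processes with $\E\int_0^T\|u(t)\|_H^2dt<\infty$. All controls belong to $H_T$.
\item $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, and $|\cdot|_j$ is the norm of $C^j(\oD)$ for $j\in\{0,\frac12,1,2\}$.
\item A \emph{cost function} is a function $\Phi(v)=v^3\psi(v)$, where $\psi:[0,\infty)\to(0,\infty)$ is nondecreasing. Thus $\mathcal I(\Phi)=\int_1^\infty\psi(e^s)s^{-3/2}ds$.
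\end{itemize}
\end{defn}

\begin{defn}
Let $\delta,\theta>0$, let $R_\theta$ be the open ball of radius $\theta$ about the origin, and extend $X$ by zero outside $D$. The process $\oX$ is given by one of the formulas
\begin{align}
\oX(t,x)&=\int_{R_\theta}\int_{t-\delta}^tQ(t,s,x,y)X(s,x+y)\,dsdy,\label{S}\\
\oX(t,x)&=\int_{R_\theta}Q(x,y)X(t,x+y)\,dy.\label{S1}
\end{align}
The first is the spatial-temporal interaction operator of \cite{GHWZ}. The second includes the space mean of \cite{AHO}.
\end{defn}

The following assumption is in force throughout.

\begin{assumption}\label{data}\mbox{}
\begin{enumerate}[(i)]
\item $D\subset\mathbb R^d$ is a bounded connected open set with $C^\infty$ boundary. The operator $A_x=\sum\alpha_{ij}\partial_i\partial_j+\sum\beta_i\partial_i$ is uniformly elliptic, with coefficients in $C^\infty(\oD)$.
\item The kernel $Q$ is deterministic, bounded and Lipschitz.
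\item The functions $b,\sigma$ are deterministic, continuous on $[0,T]\times\oD\times\mathbb R^2$, and uniformly Lipschitz in the last two variables. Moreover,
$$|\sigma(t,x,y,z)-\sigma(t,x',y,z)|\le C(1+|y|+|z|)|x-x'|^{1/2}.$$
\item The history $\xi\ge0$ is deterministic and continuous, and $\xi_0=\xi(0,\cdot)\in C^2(\oD)$ vanishes on $\partial D$.
\end{enumerate}
\end{assumption}

\begin{prop}\label{op}
Let $X,X'\in C([0,T];H)$ be extended to negative times by $\xi$. Then $t\mapsto\oX(t)$ is continuous in $C(\oD)$, and
$$|\oX(t)|_{1/2}\le C\Big(1+\sup_{0\le s\le t}\|X(s)\|_H\Big),\qquad
|\oX(t)-\overline{X'}(t)|_0\le C\sup_{0\le s\le t}\|X(s)-X'(s)\|_H .$$
\end{prop}

\begin{proof}
The symmetric difference of $x+R_\theta$ and $x'+R_\theta$ has volume at most $C|x-x'|$. Hence $Q(t,s,x,\cdot-x)\ind_{x+R_\theta}$, viewed as an element of $H$, is bounded, $\frac12$-H\"older in $x$ and Lipschitz in $(t,s)$. The claims follow from the Cauchy--Schwarz inequality. The case \eqref{S1} is the same.
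\end{proof}

Fix $\rho\in C^\infty(\oD)$ such that
$$0<\rho\le1\ \text{ in }D,\qquad \rho=0\ \text{ and }\ \sum\alpha_{ij}\partial_i\rho\,\partial_j\rho=\tfrac12\ \text{ on }\partial D.$$
Then $\rho$ is comparable to the distance from $\partial D$, and $\{\rho\le\varepsilon\}$ has volume at most $C\varepsilon$.

Let $P_r$ be the Dirichlet semigroup of $A_x$, with kernel $p_r\ge0$. For $0<r\le T+1$ we use the analyticity bound $\|P_rf\|_{H^1_0}\le Cr^{-1/2}\|f\|_H$ and the classical estimates \cite[Chapter IV, \S16]{LSU}
\begin{equation}\label{green}
|\nabla_x^jp_r(x,y)|\le Cr^{-(d+j)/2}e^{-c|x-y|^2/r},\qquad j=0,1,2.
\end{equation}
Since $p_r(\cdot,y)$ vanishes on $\partial D$, they imply
\begin{equation}\label{heat}
p_r(x,y)\le \frac{C\rho(x)}{\rho(x)+\sqrt r}\,r^{-d/2}e^{-c|x-y|^2/r},\qquad
|P_rf|_j\le Cr^{-j/2}\sup_D|f|\quad (j=0,\tfrac12,1,2).
\end{equation}
Put $G_rf=P_rf/\rho$ and $F(s)=\erf(s/\sqrt2)/s$. Note that $F(0)=\sqrt{2/\pi}$, and that $|F(s)|\le C(1+s)^{-1}$ and $|F'(s)|\le C(1+s)^{-2}$ for $s\ge0$.

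\begin{prop}\label{kernel}
Let $f\in C^{1/2}(\oD)$ and $0<r\le T+1$. Then $G_rf$ extends to $\oD$ with Lipschitz constant at most $C|f|_0/r$, and
\begin{equation}\label{K}
\Big|G_rf(x)-\frac{f(x)}{\sqrt r}F\Big(\frac{\rho(x)}{\sqrt r}\Big)\Big|\le\frac{Cr^{1/4}|f|_{1/2}}{\rho(x)+\sqrt r},\qquad x\in\oD.
\end{equation}
\end{prop}

\begin{proof}
Let $g\in C^2(\oD)$ vanish on $\partial D$. In coordinates $(z,\rho)$ near the boundary, $g/\rho=\int_0^1\partial_\rho g(z,s\rho)ds$. Hence $|g/\rho|_1\le C|g|_2$, and the first claim follows from \eqref{heat}.

By \eqref{heat}, $|P_rf-fP_r1|\le Cr^{1/4}|f|_{1/2}\,\rho/(\rho+\sqrt r)$. It remains to approximate $P_r1$. The function $\Theta(r,s)=\erf(s/\sqrt{2r})$ solves $\Theta_r=\frac12\Theta_{ss}$. Therefore
$$(\partial_r-A_x)\Theta(r,\rho)=\Big(\tfrac12-\sum\alpha_{ij}\partial_i\rho\,\partial_j\rho\Big)\Theta_{ss}(r,\rho)-(A_x\rho)\,\Theta_s(r,\rho).$$
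The bracket is $O(\rho)$, so the right side is bounded by $Cr^{-1/2}$. Also, $\Theta(r,\rho)$ vanishes on $\partial D$ and tends to $1$ in $H$ as $r\to0$. Duhamel's formula gives
$$|P_r1-\Theta(r,\rho)|\le C\int_0^rs^{-1/2}P_{r-s}1\,ds\le C\min(\rho,\sqrt r).$$
Dividing both estimates by $\rho$ proves \eqref{K}.
\end{proof}

Write $b(t)$ and $\sigma(t)$ for the coefficients evaluated along the solution. By Proposition \ref{op} and Picard iteration, each $u\in H_T$ gives a unique adapted solution of \eqref{SPDE} that is continuous in $H$ and has $\E\sup_t\|X(t)\|_H^2<\infty$. It satisfies
\begin{equation}\label{mild}
X(t)=P_t\xi_0+\int_0^tP_{t-s}b(s)ds+\int_0^tP_{t-s}\sigma(s)dB_s+V(t),\qquad V(t)=-\int_0^tP_{t-s}u(s)ds.
\end{equation}
From now on we fix $p=10(d+2)$.

\begin{prop}\label{state}
For every $u\in H_T$,
\begin{equation}\label{weight}
\sup_{0\le t\le T}\E\|\rho^{-3/4}X(t)\|_H^2<\infty .
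\end{equation}
Moreover, with $C$ independent of $u$ and $t$,
\begin{equation}\label{holder}
\Big\|\sup_{0\le s\le t}|X(s)|_{1/2}\Big\|_p\le C+C\Big\|\sup_{0\le s\le t}|V(s)|_{1/2}\Big\|_p .
\end{equation}
\end{prop}

\begin{proof}
The identity $P_t\xi_0=\xi_0+\int_0^tP_sA_x\xi_0\,ds$ shows that $|P_t\xi_0|_1\le C$. By the H\"older and Hardy inequalities,
$$\|\rho^{-3/4}P_rf\|_H\le\|P_rf\|_H^{1/4}\|P_rf/\rho\|_H^{3/4}\le Cr^{-3/8}\|f\|_H.$$
Since $r^{-3/8}$ is square integrable, \eqref{weight} follows from \eqref{mild}, the Cauchy--Schwarz inequality and It\^o's isometry.

Next, \eqref{green} gives $|P_rf|_{1/2}\le Cr^{-1/4-d/(2p)}\|f\|_{L^p(D)}$. We use the factorization formula \cite[Chapter 5]{DZ}
$$\int_0^tP_{t-s}\sigma(s)dB_s=c\int_0^t(t-s)^{-5/8}P_{t-s}\Big(\int_0^s(s-a)^{-3/8}P_{s-a}\sigma(a)dB_a\Big)ds.$$
As $\frac38>\frac14+\frac d{2p}+\frac1p$, the H\"older, Burkholder--Davis--Gundy and Young inequalities give
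$$\E\sup_{s\le t}\Big|\int_0^sP_{s-a}\sigma(a)dB_a\Big|_{1/2}^p\le C\int_0^t\E|\sigma(s)|_0^p\,ds .$$
The drift integral obeys the analogous bound. Apply these bounds to the Picard iterates, using Proposition \ref{op}. Gronwall's argument and Fatou's lemma then give \eqref{holder}.
\end{proof}

\section{Terminal positivity}

\subsection{A sufficient condition}

For integers $n,k\ge0$, set
$$t_n=T(1-4^{-n}),\qquad D_k=\{x\in D:\rho(x)\le2^{-k}\},$$
$$Y_n=\int_0^{t_n}P_{T-s}b(s)ds+\int_0^{t_n}P_{T-s}\sigma(s)dB_s .$$
Thus $D_0=D$ and $Y_0=0$. The field $Y_n$ is the contribution to $X(T)$ of the drift and noise observed up to time $t_n$, and it is continuous in $x$. Suprema over empty sets are zero.

\begin{prop}\label{strip}
Let $M_n=1+\|\sup_{0\le t\le t_n}|X(t)|_{1/2}\|_p$. Then, with $C$ independent of the control,
\begin{align}
\Big\|\sup_{D_k}\frac{|Y_k-Y_j|}{\rho}\Big\|_p&\le CM_k\sqrt{k-j}, &&0\le j<k,\label{coarse}\\
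\Big\|\sup_{D_k\setminus D_{k+1}}\frac{|Y_n-Y_{n-1}|}{\rho}\Big\|_p&\le CM_n2^{k-n}, &&0\le k<n.\label{fine}
\end{align}
\end{prop}

\begin{proof}
For $s\le t_n$, the $L^p(\Omega)$ norms of $|b(s)|_0$ and $|\sigma(s)|_{1/2}$ are at most $CM_n$. Since $|G_rf|_0\le Cr^{-1/2}|f|_0$, the drift contributes at most $CM_k$ to \eqref{coarse} and $CM_n2^{-n}$ to \eqref{fine}.

For the stochastic integrals, put
$$\omega(r)=\min(r^{-1/2},2^k),\qquad \ell(x,y)=|x-y|+2^k|\rho(x)-\rho(y)|.$$
Let $x,y\in D_k$ and $r\le T$, and suppose that either $r\ge T4^{-k}$ or $x,y\notin D_{k+1}$. We claim that, for $|f|_{1/2}\le1$,
\begin{equation}\label{modulus}
|G_rf(x)|\le C\omega(r),\qquad |G_rf(x)-G_rf(y)|\le C\omega(r)\,\ell(x,y)^{1/5}.
\end{equation}
In both cases, $(s+\sqrt r)^{-1}\le C\omega(r)$ for every $s$ between $\rho(x)$ and $\rho(y)$. Hence \eqref{K} gives the first bound. With the bound on $F'$, it also gives
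$$|G_rf(x)-G_rf(y)|\le C\omega(r)\big(r^{1/4}+\ell^{1/2}+\ell\big).$$
Since $\ell\le C$, this proves the claim when $r\le\ell^{4/5}$. When $r>\ell^{4/5}$, use instead the Lipschitz bound $C\ell/r\le C\ell^{1/5}$ and the inequality $\omega\ge c$.

The map $x\mapsto(x,2^k\rho(x))$ sends $D_k$ into a bounded subset of $\mathbb R^{d+1}$ that does not depend on $k$. So any subset of $D_k$ is covered by $C\varepsilon^{-d-1}$ sets of $\ell$-diameter $\varepsilon\le1$. Since $p>5(d+1)$, chaining \cite[Theorem 2.2.4]{VW} shows that a continuous field $\eta$ on such a subset with
$$\|\eta(x)\|_p\le R,\qquad\|\eta(x)-\eta(y)\|_p\le R\,\ell(x,y)^{1/5}$$
satisfies $\|\sup|\eta|\|_p\le CR$, uniformly in $k$.

By \eqref{modulus} and the Burkholder--Davis--Gundy inequality, this applies to $\eta=\int G_{T-s}\sigma(s)dB_s$ over each of the two time intervals. The value of $R$ is $(\int\omega(T-s)^2ds)^{1/2}$ times $CM_k$ or $CM_n$, respectively. The last integral is at most $(k-j)\log4$ over $[t_j,t_k]$, and at most $3T4^{k-n}$ over $[t_{n-1},t_n]$.
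\end{proof}

Estimate \eqref{coarse} is the estimate of a random walk. The running maximum of a random walk has steps with third moment of order $k^{-1/2}$, and following it would be too expensive. The next proposition gives an adapted majorant whose steps have third moment $O(k^{-3/2})$. The comparison of averages at successive scales is in the spirit of \cite{GRR}.

\begin{prop}\label{major}
Let $\Gamma_j\ge0$ be random variables with $\Gamma_j=0$ for $j\le0$. For $j\ge1$ define
\begin{equation}\label{aj}
a_j=\frac7{\sqrt j}+\frac{\Gamma_j}{j}+\sum_{i\ge0:\,2^i\le j}2^{-i-1}\Big(\Gamma_j-\Gamma_{j-2^i}-(2^ij)^{1/4}\Big)^+ .
\end{equation}
Then $0\le a_j\le7+2\Gamma_j$ and $\sum_{j=1}^ka_j\ge\Gamma_k+3\sqrt k$. If $\|(\Gamma_k-\Gamma_j)^+\|_{20}\le R\sqrt{k-j}$ for all $0\le j<k$, then $\|a_j\|_4\le C_R/\sqrt j$.
\end{prop}

\begin{proof}
The first assertion is clear. Fix $k$. The averages $2^{-i}\sum_{k-2^i<j\le k}\Gamma_j$ equal $\Gamma_k$ for $i=0$ and tend to zero as $i\to\infty$. Telescoping them gives
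$$\Gamma_k=\sum_{i\ge0}2^{-i-1}\sum_{k-2^i<j\le k}(\Gamma_j-\Gamma_{j-2^i}).$$
The terms with $j\le0$ vanish. For fixed $j\ge1$, the terms with $2^i>j$ add up to at most $\Gamma_j/j$. In each remaining term, subtract and add $(2^ij)^{1/4}$. The added amounts total at most $\frac12\sum_{2^i\le k}(2^ik)^{1/4}\le4\sqrt k$. Hence
$$\Gamma_k\le4\sqrt k+\sum_{j=1}^k\Big(a_j-\frac7{\sqrt j}\Big)\le\sum_{j=1}^ka_j-3\sqrt k.$$
For the last assertion, use the elementary inequality
\begin{equation}\label{excess}
(y-\alpha)^+\le(y^+)^5/\alpha^4,\qquad\alpha>0.
\end{equation}
It bounds the $L^4$ norm of the sum in \eqref{aj} by $R^5j^{-1}\sum_{2^i\le j}2^{i/2}\le CR^5/\sqrt j$. Finally, $\|\Gamma_j/j\|_4\le R/\sqrt j$.
\end{proof}

\begin{thm}\label{suff}
Under Assumption \ref{data}, there is a control $\widehat u\in H_T$ with $\widehat u\le0$ whose state satisfies $X(T)\ge\rho$ a.s., and such that
$$\E\int_0^T\!\!\int_D\Phi(|\widehat u|)\,dxdt<\infty$$
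for every cost function $\Phi$ with $\mathcal I(\Phi)<\infty$.
\end{thm}

\begin{proof}
The proof has five steps.

{\bf Step 1: Elementary controls.} For $0\le k\le n$, put
$$v_{n,k}(t,x)=K4^n2^{-k}\,\ind_{(t_n,T]}(t)\,\ind_{\{\rho\le2^{1-k}\}}(x),\qquad V_{n,k}(t)=\int_0^tP_{t-s}v_{n,k}(s)ds.$$
Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The function
$$w(t,x)=\frac{(t-t_n)^+}{T-t_n}\,\rho(x)\chi(2^k\rho(x))$$
vanishes on $\partial D$ and for $t\le t_n$, and $|(\partial_t-A_x)w|\le C(4^n2^{-k}+2^k)$. Since $k\le n$, we can fix $K$, independently of $n$ and $k$, so that $(\partial_t-A_x)w\le v_{n,k}$. Then $V_{n,k}\ge w$. Together with \eqref{heat}, this gives
\begin{equation}\label{block}
V_{n,k}(T)\ge\rho\,\ind_{D_k},\qquad \sup_t|V_{n,k}(t)|_{1/2}\le C4^n2^{-k}\int_0^{T4^{-n}}r^{-1/4}dr\le C2^{n/2-k}.
\end{equation}

{\bf Step 2: The feedback.} Define
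$$\Gamma_k=\sup_{D_k}\frac{|Y_k|}\rho,\qquad \Gamma_{n,k}=\sup_{D_k\setminus D_{k+1}}\frac{|Y_n-Y_{n-1}|}\rho\quad(n>k),$$
and let $a_k$ be given by \eqref{aj}. Set $e_{0,0}=4$, $e_{k,k}=a_k$ for $k\ge1$, and
$$e_{n,k}=\Big(\Gamma_{n,k}-\sqrt{k+1}\;2^{-(n-k)/2}\Big)^+\quad(n>k).$$
The control is
$$\widehat u=-\sum_{0\le k\le n}e_{n,k}v_{n,k}.$$
This is a recursive definition. On $(t_n,t_{n+1}]$ the sum involves only the variables $e_{m,k}$ with $m\le n$, and these are $\mathscr F_{t_n}$-measurable and determined by the solution on $[0,t_n]$.

Propositions \ref{strip} and \ref{major} give $\|e_{m,m}\|_p\le CM_m\sqrt{m+1}$ and $\|e_{m,k}\|_p\le CM_m2^{k-m}$ for $k<m$. By \eqref{holder} and \eqref{block},
$$M_{n+1}\le C+C\sum_{k\le m\le n}2^{m/2-k}\|e_{m,k}\|_p\le C+C\sum_{m\le n}(m+1)2^{-m/2}M_m .$$
By induction, the control and the state are defined on $[0,T)$ and every $M_n$ is finite. The weights $(m+1)2^{-m/2}$ are summable, so the discrete Gronwall inequality gives $\sup_nM_n<\infty$.

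{\bf Step 3: The size of the control.} For $j<k$ we have $D_k\subset D_j$, and hence $(\Gamma_k-\Gamma_j)^+\le\sup_{D_k}|Y_k-Y_j|/\rho$. As $p\ge20$, estimate \eqref{coarse} and Proposition \ref{major} give $\|e_{k,k}\|_4\le C(k+1)^{-1/2}$. By \eqref{fine} and \eqref{excess},
$$\|e_{n,k}\|_4\le C(k+1)^{-2}8^{k-n},\qquad n>k.$$
Therefore $E_k=\sum_{m\ge k}4^{m-k}e_{m,k}$ satisfies $\|E_k\|_4\le C(k+1)^{-1/2}$. For $t\in(t_n,t_{n+1}]$,
$$|\widehat u(t,x)|\le K\sum_{k\le n}2^kE_k\,\ind_{\{\rho\le2^{1-k}\}}(x).$$
Minkowski's inequality now gives, for such $t$ and $q=2,3,4$,
\begin{equation}\label{size}
\E\int_D|\widehat u(t,x)|^qdx\le C\Big(\sum_{k\le n}\frac{2^{k(1-1/q)}}{\sqrt{k+1}}\Big)^q\le \frac{C\,2^{n(q-1)}}{(n+1)^{q/2}} .
\end{equation}
The case $q=2$ shows that $\widehat u\in H_T$. So the state is defined on all of $[0,T]$.

{\bf Step 4: Positivity.} On $D_k\setminus D_{k+1}$, for every $n>k$,
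$$\frac{|Y_n|}\rho\le\Gamma_k+\sum_{m>k}\Gamma_{m,k}\le\Gamma_k+3\sqrt{k+1}+\sum_{m>k}e_{m,k}.$$
On the same set, \eqref{block} and Proposition \ref{major} give
$$\frac{V(T)}\rho\ge4+\sum_{j=1}^ka_j+\sum_{m>k}e_{m,k}\ge4+\Gamma_k+3\sqrt k+\sum_{m>k}e_{m,k}.$$
Thus $V(T)+Y_n\ge\rho$ there. By \eqref{mild}, $P_T\xi_0+V(T)+Y_n\to X(T)$ in $L^2(\Omega;H)$. Since $P_T\xi_0\ge0$ and $k$ is arbitrary, $X(T)\ge\rho$ a.s.

{\bf Step 5: The cost.} Let $\mathcal I(\Phi)<\infty$. Since $\psi$ is nondecreasing, $\sum_n\psi(16^n)(n+1)^{-3/2}<\infty$ and $\psi(e^s)\le C\sqrt s$ for $s\ge1$. In particular, $\psi(v)\le C\sqrt v$ for $v\ge1$. Separating the cases $v\le16^n$ and $v>16^n$, we get
$$\Phi(v)\le\psi(16^n)v^3+C4^{-n}v^4 .$$
Use this on $(t_n,t_{n+1}]$, together with \eqref{size}:
$$\E\int_0^T\!\!\int_D\Phi(|\widehat u|)\,dxdt\le C\sum_{n\ge0}\Big(\frac{\psi(16^n)}{(n+1)^{3/2}}+2^{-n}\Big)<\infty.$$
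The theorem follows.
\end{proof}

\subsection{A necessary condition}

The lower bound holds for controls of either sign. It charges nothing for harvesting and requires no expectation of the cost. It uses one regularity condition on $\Phi$.

\begin{assumption}\label{reg}
The cost function $\Phi(v)=v^3\psi(v)$ is such that $\psi(v)/\log v$ is nonincreasing for large $v$.
\end{assumption}

\begin{thm}\label{nec}
Suppose that Assumptions \ref{data} and \ref{reg} hold and that $\mathcal I(\Phi)=\infty$. Let $u\in H_T$. Then, almost surely on the event
$$\Big\{X(T)\ge0,\ \ \int_0^T\!\!\int_D\Phi(u^-)\,dxdt<\infty\Big\},$$
one has $\sigma(T,z,0,\oX(T,z))=0$ for every $z\in\partial D$.
\end{thm}

\begin{proof}
{\bf Step 1: Testing near the boundary.} Fix a continuous $\phi\ge0$ on $\partial D$. Let $d\mathcal S$ be the surface measure, which is the counting measure when $d=1$. Define $\kappa_r$ by
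$$\langle\kappa_r,f\rangle=\int_{\partial D}\phi\,G_rf\,d\mathcal S.$$
Then $\langle\kappa_r,P_sf\rangle=\langle\kappa_{r+s},f\rangle$. Integrating \eqref{green} with $j=1$ over $\partial D$ gives $0\le\kappa_r\le Cr^{-1}e^{-c\rho^2/r}$. Hence
\begin{equation}\label{kappa}
\int_D\kappa_r^q\,dx\le Cr^{1/2-q}\quad(q=1,\tfrac32,2),\qquad\|\rho^{3/4}\kappa_r\|_H\le Cr^{-3/8}.
\end{equation}
Put $\sigma^0(t,x)=\sigma(t,x,0,\oX(t,x))$ and
$$\Sigma_t=\sqrt{2/\pi}\int_{\partial D}\phi\,\sigma^0(t)\,d\mathcal S,\qquad \Lambda(r)=\int_0^T\langle\kappa_{T-t+r},u^-(t)\rangle dt .$$
By Proposition \ref{op} and dominated convergence, $\Sigma$ is continuous in $L^2(\Omega)$. Since $|\sigma(t)-\sigma^0(t)|\le C|X(t)|$, estimates \eqref{K} and \eqref{kappa} give
$$\big|\langle\kappa_a,\sigma(t)\rangle-a^{-1/2}\Sigma_t\big|\le Ca^{-1/4}|\sigma^0(t)|_{1/2}+Ca^{-3/8}\|\rho^{-3/4}X(t)\|_H .$$
By Proposition \ref{op} and \eqref{weight}, the right side has second moment at most $Ca^{-3/4}$. Also, $|\langle\kappa_a,b(t)\rangle|\le Ca^{-3/4}\|b(t)\|_H$. Testing \eqref{mild} with $\kappa_r$ therefore yields, for $0<r<1$,
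\begin{equation}\label{tested}
\langle\kappa_r,X(T)\rangle\le\Lambda(r)+\int_0^T\frac{\Sigma_t\,dB_t}{\sqrt{T-t+r}}+R_r,\qquad\sup_r\|R_r\|_2<\infty .
\end{equation}

{\bf Step 2: The stochastic integral.} Let $L=\log(1/r)$ and
$$W_r=\frac1{\sqrt L}\int_0^T\frac{dB_t}{\sqrt{T-t+r}}.$$
This is a centered Gaussian variable whose variance tends to $1$ as $r\to0$. We claim that
\begin{equation}\label{freeze}
\frac1{\sqrt L}\int_0^T\frac{\Sigma_t\,dB_t}{\sqrt{T-t+r}}-\Sigma_TW_r\longrightarrow0\quad\text{in }L^1(\Omega).
\end{equation}
Fix $\tau<T$. The contributions of $[0,\tau]$ tend to zero. On $[\tau,T]$, replace both $\Sigma_t$ and $\Sigma_T$ by $\Sigma_\tau$, after which the two terms cancel. In the limit, the error is at most $2\sup_{t\ge\tau}\|\Sigma_t-\Sigma_\tau\|_2$. Letting $\tau\to T$ proves \eqref{freeze}.

Let $c_0>0$ be the probability that a standard normal variable is less than $-1$. For every event $\mathcal A$,
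\begin{equation}\label{mix}
\Pp(\mathcal A\cap\{W_r<-1\})\longrightarrow c_0\Pp(\mathcal A).
\end{equation}
Indeed, $\E[Z\ind_{\{W_r<-1\}}]\to c_0\E Z$ for bounded $\mathscr F_\tau$-measurable $Z$ and $\tau<T$, by independence of the increments. By $L^1$ approximation the same holds for $Z=\Pp(\mathcal A\,|\,\mathscr F_{T-})$. This gives \eqref{mix}, because $W_r$ is $\mathscr F_{T-}$-measurable.

{\bf Step 3: A pathwise bound for the control.} Put
$$r_m=\exp(-4^m),\qquad\psi_m=\psi(r_{m-1}^{-1/4}),\qquad\pi_m=2^{-m}\psi_m .$$
Since $\psi$ is nondecreasing and $\mathcal I(\Phi)=\infty$, we have $\sum_m\pi_m=\infty$. By Assumption \ref{reg}, we can fix $m_0$ with $r_{m_0-1}<T$ such that
\begin{equation}\label{ratio}
\pi_m\le2^{m-j}\pi_j,\qquad m_0\le j\le m.
\end{equation}
Suppose that $\int_0^T\!\int_D\Phi(u^-)\,dxdt\le M$. We show that, for a deterministic constant $C_M$,
\begin{equation}\label{hardy}
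\sum_{m\ge m_0}\pi_m\big(2^{-m}\Lambda(r_m)\big)^3\le C_M .
\end{equation}
Write $w(a,x)=u^-(T-a,x)$ and $c_j=\int_{r_j}^{r_{j-1}}\!\int_D\Phi(w)\,dxda$ for $j\ge m_0$, so that $\sum_jc_j\le M$. Split the integral $\Lambda(r_m)=\int_0^T\!\int_D\kappa_{a+r_m}w\,dxda$ into three parts, and use \eqref{kappa} on each.
\begin{itemize}
\item The set where $w\le a^{-1/4}$ contributes at most $C\int_0^Ta^{-3/4}da\le C$.
\item Over the set where $a\le r_m$ or $a>r_{m_0-1}$, the integral of $\kappa_{a+r_m}^{3/2}$ is bounded uniformly in $m$. Since $\iint w^3\le M/\psi(0)$, H\"older's inequality bounds this contribution by $C_M$.
\item If $r_j<a\le r_{j-1}$ with $m_0\le j\le m$, and $w>a^{-1/4}$, then $w^3\le\Phi(w)/\psi_j$. By H\"older's inequality, this set contributes at most $C(c_j/\psi_j)^{1/3}4^{2j/3}=C2^j(c_j/\pi_j)^{1/3}$.
\end{itemize}
Adding these bounds and using \eqref{ratio}, we obtain
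$$\pi_m^{1/3}2^{-m}\Lambda(r_m)\le C_M2^{-2m/3}+C\sum_{j=m_0}^m2^{-2(m-j)/3}c_j^{1/3}.$$
Young's convolution inequality in $\ell^3$ gives \eqref{hardy}.

{\bf Step 4: Conclusion.} For an integer $M\ge1$, let
$$\mathcal A=\Big\{X(T)\ge0,\ \ \int_0^T\!\!\int_D\Phi(u^-)\,dxdt\le M,\ \ \Sigma_T\ge1/M\Big\}.$$
By \eqref{tested} and \eqref{freeze}, on $\mathcal A$ we have $2^{-m}\Lambda(r_m)\ge-\Sigma_TW_{r_m}-\varepsilon_m$, where $\varepsilon_m\to0$ in probability. Hence \eqref{mix} gives
$$\liminf_{m\to\infty}\E\Big[\ind_{\mathcal A}\big(2^{-m}\Lambda(r_m)\big)^3\Big]\ge\frac{c_0\Pp(\mathcal A)}{(2M)^3}.$$
As $\sum\pi_m=\infty$, this is compatible with \eqref{hardy} only if $\Pp(\mathcal A)=0$. The case $\Sigma_T\le-1/M$ is the same, with the events $\{W_r>1\}$.

Thus $\Sigma_T=0$ a.s.\ on the event in the theorem. Let $\phi$ run through a countable dense set of nonnegative continuous functions on $\partial D$. Since $\sigma^0(T)$ is continuous, it vanishes on $\partial D$ a.s.\ on that event.
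\end{proof}

\section{Applications}

We turn to the population model of \cite[Section 5]{GHWZ}, with constant coefficients and zero boundary values. Jumps are omitted until Example \ref{jumps}. The equation is
\begin{equation}\label{pop}
dX=\Big(\tfrac12\Delta X-u\Big)dt+\big(\gamma_1X+\gamma_2\oX\big)\big(\gamma_3dt+\gamma_4dB_t\big),
\end{equation}
with the boundary and initial conditions of \eqref{SPDE}.

\begin{assumption}\label{model}
In addition to Assumption \ref{data}, $\gamma_1\ge0$, $\gamma_2>0$ and $\gamma_4\ne0$. The kernel $Q$ is bounded below by a positive constant, and $\xi>0$ on $[-\delta,0]\times D$.
\end{assumption}

This covers the exponential kernel of \cite[Example 2.1]{GHWZ} and the space mean of \cite{AHO}.

For a bounded deterministic function $h(t)$, Girsanov's theorem gives an equivalent measure $\Pp^h$ under which $\gamma_3dt+\gamma_4dB_t=-h\,dt+\gamma_4dB^h_t$, where $B^h$ is a Brownian motion. Its density is square integrable, so $\E^h\sup_t\|X(t)\|_H<\infty$ and the stochastic integrals with respect to $B^h$ have mean zero. Hence $m=\E^hX$ is the mild solution of
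\begin{equation}\label{mean}
\partial_tm=\tfrac12\Delta m-\E^hu-h(\gamma_1m+\gamma_2\overline m)
\end{equation}
with history $\xi$. If $h=0$ and $u\le0$, then $m(t)\ge P_t\xi_0>0$ in $D$. Therefore
\begin{equation}\label{positive}
\E^0\,\oX(T,z)>0\qquad\text{for all }z\in\partial D\text{ whenever }u\le0 .
\end{equation}

\begin{thm}\label{main}
Under Assumptions \ref{reg} and \ref{model}, the following statements about \eqref{pop} are equivalent.
\begin{enumerate}[(i)]
\item $\mathcal I(\Phi)<\infty$.
\item Some $u\in H_T$ with $u\le0$ satisfies $\E\int_0^T\!\int_D\Phi(|u|)\,dxdt<\infty$ and $X(T)\ge\rho$ a.s.
\item Some $u\in H_T$ with $u\le0$ satisfies $\int_0^T\!\int_D\Phi(|u|)\,dxdt<\infty$ a.s.\ and $X(T)\ge0$ a.s.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{suff} shows that (i) implies (ii), and (ii) clearly implies (iii). If (iii) holds and (i) fails, Theorem \ref{nec} gives $\gamma_2\gamma_4\oX(T,\cdot)=0$ on $\partial D$ a.s. This contradicts \eqref{positive}.
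\end{proof}

In the examples below Assumption \ref{model} holds, $\vartheta:D\to(0,\infty)$ is a bounded measurable weight, and $\log y=-\infty$ for $y\le0$.

\begin{example}[Restocking]
Let $\Phi$ satisfy Assumption \ref{reg}, and consider
$$J_\Phi(u)=\E\Big[\int_D\vartheta\log X(T,x)\,dx-\int_0^T\!\!\int_D\Phi(|u|)\,dxdt\Big],\qquad u\in H_T,\ u\le0 .$$
Since $\log\rho$ is integrable, Theorem \ref{main} shows that $\sup J_\Phi>-\infty$ if and only if $\mathcal I(\Phi)<\infty$.

For $\Phi(v)=v^3\log^\alpha(e+v)$ with $0\le\alpha\le1$, the condition is $\alpha<\frac12$. If $\Phi(v)=v^3(\log v)^{1/2}(\log\log v)^{-\beta}$ for large $v$, it is $\beta>1$. By comparison, for $2\le q\le\infty$, a restocking rate in $L^q(\Omega\times(0,T)\times D)$ with $X(T)\ge0$ a.s.\ exists if and only if $q\le3$.
\end{example}

\begin{example}[Harvesting]
The functional of \cite[Example 5.1]{GHWZ} is
$$J_0(u)=\E\Big[\int_0^T\!\!\int_D\log u\,dxdt+\int_D\vartheta\log X(T,x)\,dx\Big].$$
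We show that \emph{$J_0(u)=-\infty$ for every $u\in H_T$ with $u\ge0$.} The positive parts of both integrands are integrable. So it suffices to prove that the event $\{X(T)>0\text{ a.e.}\}$ has probability less than one.

For the operator \eqref{S1}, $\oX(T)>0$ on $\oD$ on this event. Since $u^-=0$, Theorem \ref{nec} with $\Phi(v)=v^3\log(e+v)$ shows that the event has probability zero.

For the operator \eqref{S}, suppose that $X(T)\ge0$ a.s. In \eqref{mean} take $h=(L/\tau)\ind_{[0,\tau]}$, where $L>0$ and $0<\tau<\min(T,\delta/2)$ will be chosen below. Let $\varphi>0$ be the first Dirichlet eigenfunction, so that $-\frac12\Delta\varphi=\lambda\varphi$ and $\varphi$ is comparable to $\rho$. Put
$$y(t)=\langle m(t),\varphi\rangle,\qquad I_1=\int_0^\tau\langle\E^hu(t),\varphi\rangle dt,\qquad I_2=\int_0^\tau\|m(t)\|_{L^1(D)}dt .$$
The function $e^{\lambda t}y(t)$ is nonincreasing on $[\tau,T]$ and $y(T)\ge0$. Hence $y(\tau)\ge0$.

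For $t\le\tau$, the averaging window in \eqref{S} contains $[-\delta/2,0]$. Therefore
$$c_1-CI_2\le\overline m(t,x)\le C+CI_2,$$
where $c_1>0$ and $C$ do not depend on $L$ or $\tau$. Apply Duhamel's formula on $[0,\tau]$ with the semigroup $e^{-\gamma_1Lr/\tau}P_r$. Since $\int_0^\tau P_r1\,dr\le C\sqrt\tau\,\varphi$, it gives
$$I_2\le C\tau+C\sqrt\tau I_1+C\tau L(1+I_2).$$
Thus $I_2\le C_L\sqrt\tau(1+I_1)$ once $\tau$ is small in terms of $L$.

Let $\mu=\lambda+\gamma_1L/\tau$, so that $1\le e^{\mu t}\le C_L$ on $[0,\tau]$. Integrating the equation for $e^{\mu t}y(t)$, we get
$$0\le e^{\mu\tau}y(\tau)\le y(0)-I_1-\gamma_2c_1L\langle1,\varphi\rangle+C_LI_2 .$$
Choose $L$ with $\gamma_2c_1L\langle1,\varphi\rangle\ge\langle\xi_0,\varphi\rangle+1$. The right side is then at most $-(1+I_1)(1-C_L\sqrt\tau)$, which is negative for small $\tau$. This contradiction proves the claim.
\end{example}

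\begin{example}[Downward jumps]\label{jumps}
As in \cite{GHWZ}, add $\int\gamma_5(\zeta)\widetilde N(dt,d\zeta)$ to the last bracket in \eqref{pop}. Here $N$ is an $\mathscr F_t$-Poisson random measure with intensity $dt\,\nu(d\zeta)$, independent of $B$, and $\widetilde N$ is its compensated version. Suppose that $\gamma_5\in L^2(\nu)$ and $\nu(\gamma_5<0)>0$. We show that \emph{no $u\in H_T$ with $u\le0$ gives $X(T)\ge0$ a.s.} Hence Theorem \ref{suff} does not extend to this case. The argument is related to Peng's obstruction to exact controllability \cite{P}.

The solution is now c\`adl\`ag in $H$ and continuous in $L^2(\Omega;H)$. The proofs of \eqref{weight} and \eqref{positive} are unchanged. Choose $E\subset\{\gamma_5<0\}$ with $0<\nu(E)<\infty$, and let $\bar\gamma<0$ be the $\nu$-average of $\gamma_5$ over $E$. Put
$$g=\gamma_1X+\gamma_2\oX,\qquad f=\gamma_3g-u,\qquad\Pi_\varepsilon=\frac{N((T-\varepsilon,T]\times E)}{\varepsilon\nu(E)} .$$
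Suppose that $X(T)\ge0$ a.s. For $\tau<T$, $\mathcal A\in\mathscr F_\tau$ and $\varepsilon<T-\tau$, the mild formula and It\^o's isometry give
\begin{align*}
0\le\E[\ind_{\mathcal A}\Pi_\varepsilon X(T)]={}&\E\Big[\ind_{\mathcal A}\Big(P_\varepsilon X(T-\varepsilon)+\frac{\bar\gamma}\varepsilon\int_{T-\varepsilon}^TP_{T-s}g(s)ds\Big)\Big]\\
&+\E\Big[\ind_{\mathcal A}\Pi_\varepsilon\int_{T-\varepsilon}^TP_{T-s}f(s)ds\Big].
\end{align*}
Since $\|\Pi_\varepsilon\|_2\le C\varepsilon^{-1/2}$, the last term has norm at most $C(\E\int_{T-\varepsilon}^T\|f\|_H^2ds)^{1/2}$, which tends to zero. Thus $\E[\ind_{\mathcal A}(X(T)+\bar\gamma g(T))]\ge0$. By mean-square continuity, $X(T)$ and $g(T)$ are $\mathscr F_{T-}$-measurable, so $X(T)+\bar\gamma g(T)\ge0$ a.s.

It follows that $\oX(T)\le C|X(T)|$. Now $\oX(T)$ is continuous on $\oD$ and $\rho^{-3/4}X(T)\in H$, while $\rho^{-3/2}$ is not integrable near any boundary point. Hence $\oX(T)\le0$ on $\partial D$ a.s., which contradicts \eqref{positive}.
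\end{example}

\begin{remark}\mbox{}
\begin{enumerate}[(i)]
\item If $\gamma_2=0$, equation \eqref{pop} is the local model of \cite{O}, and $u=0$ already gives $X(T)>0$. The obstruction in Theorem \ref{main} comes from the interaction operator, which carries noise to the boundary where the density vanishes.
\item The model of \cite{GHWZ} also allows positive boundary values, $C^1$ domains and controls with partial information. Theorem \ref{main} makes no claim in those cases.
\end{enumerate}
\end{remark}

\end{document}
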